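# Round Complexity of Federated Average-Reward Reinforcement Learning: From One Round to log log(1/ε)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $M$ agents can learn a weakly communicating average-reward MDP in a few communication rounds, when each message is about the size of a Q-table. For $S$ states, $A$ actions and bias span $H$, the federated Q-learning algorithm of Jiao et al. (2026) takes $\widetilde O(H/\varepsilon)$ rounds. It uses $\widetilde O(SAH^3/(M\varepsilon^3))$ samples per agent to estimate the optimal reward and $\widetilde O(SAH^5/(M\varepsilon^5))$ to learn a policy. We prove that for each fixed number of rounds $R$, the best sample complexity that scales as $1/M$ for all $M$ is

$$\widetilde\Theta\left(\frac{SAH^2}{M\,\varepsilon^{\,2+2/(2^{R+1}-1)}}\right)$$

for both tasks. One round gives the exponent $8/3$. Reaching the exponent $2$ takes $(1+o(1))\log_2\log(1/\varepsilon)$ rounds, even when $H=1$. The lower bound applies to arbitrary protocols, and the matching protocol does not need to know $H$.

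## 1 Introduction

In average-reward reinforcement learning (RL), a learner seeks the policy with the highest long-run reward per step. The sample cost grows with the accuracy $1/\varepsilon$ and with the span $H$ of the optimal bias, so it is attractive to divide the sampling among $M$ agents. These agents can typically afford to exchange value tables, but not their datasets.

Jiao et al. (2026) showed that periodically averaged Q-learning gives a speedup linear in $M$, using $\widetilde O(H/\varepsilon)$ rounds. Their result leaves open how many of these rounds, and how many samples, are needed. We study this question for all protocols with messages of comparable size.

### 1.1 Our contribution

Suppose that each agent has $n$ samples per state-action pair and uploads $b$ bits per pair in each of $R$ rounds. Put $K=n+Mb$ and

$$\mathcal E_R=\sqrt{\frac{H}{Mn}}+\left(\frac HK\right)^{1-2^{-R}}\min\left\{1,\frac Hn\right\}^{2^{-R-1}}. \tag{1}$$

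- **A lower bound for every protocol.** For fixed $R$, no protocol has worst-case error below $\min\{1,\mathcal E_R\}$, up to logarithmic factors. This holds for both value estimation and policy learning, although all agents sample the same MDP.
- **A matching protocol.** One protocol attains error $\widetilde O(\mathcal E_R)$ for both tasks without knowing $H$. With a single round it improves both sample bounds of Jiao et al.
- **The round complexity of linear speedup.** The dependence of the round count on accuracy can be reduced from $1/\varepsilon$ to $\log\log(1/\varepsilon)$ while reaching the statistical rate $\varepsilon^{-2}$. At that rate it cannot be reduced further.

| Result | Samples per agent and pair | Rounds | Target |
|---|---|---|---|
| Jiao et al., Theorem 2 | $H^3/(M\varepsilon^3)$ | $\widetilde O(H/\varepsilon)$ | value |
| Jiao et al., Theorem 3 | $H^5/(M\varepsilon^5)$ | $\widetilde O(H/\varepsilon)$ | policy |
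| Corollary 1 (tight) | $H^2/(M\varepsilon^{8/3})$ | $1$ | both |
| Corollary 1 (tight) | $H^2/(M\varepsilon^{16/7})$ | $2$ | both |
| Corollary 2 | $H^2/(M\varepsilon^{2})$ | $\lceil\log_2\log(1/\varepsilon)\rceil$ | both |

*Table 1. Guarantees with linear speedup. Sample counts omit logarithmic factors and an additive $O(R)$.*

Our protocol stores samples, so it does not share the $O(SA)$ memory of Q-learning. The lower bound uses quasi-polynomially many states. Some size condition is unavoidable, because when $S\log_2(n+1)\le b$ an agent can upload all its transition counts at once.

### 1.2 Related work

**Average-reward MDPs.** The centralized sample complexity is $\widetilde\Theta(SAH/\varepsilon^2)$ (Wang et al., 2022; Zurek and Chen, 2024), and it is attainable without knowing $H$ (Zurek and Chen, 2025). Among model-free methods, Lee et al. (2025) obtain $\widetilde O(SAH^2/\varepsilon^2)$, and Zurek and Chen (2026) reach the optimal rate when $\varepsilon$ is small relative to a condition number. These results do not constrain communication.

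**Federated RL.** Woo et al. (2023) prove linear speedup for discounted Q-learning. The closest lower bound is that of Salgia and Chi (2024), who show that any speedup requires about $1/(1-\gamma)$ rounds. It concerns local Q-learning with averaging under two families of step sizes. For policy evaluation, one round of averaging can suffice (Tian et al., 2024). We know of no published lower bound on rounds that covers all protocols in our setting.

**Communication lower bounds.** Hiding one biased coordinate among many follows Shamir (2014) and Braverman et al. (2016). Our induction over rounds is in the tradition of pointer chasing (Nisan and Wigderson, 1993), and truncating a likelihood ratio to low degree follows Hopkins and Steurer (2017). Arjevani and Shamir (2015) and Dagan and Feldman (2020) prove one-round lower bounds for other learning problems. Exponents involving $2^{-R}$ also occur in batched bandits (Perchet et al., 2016). There they reflect limited adaptivity of sampling, whereas our samples are fixed in advance.

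**Algorithmic ingredients.** We combine recentering at a reference value (Sidford et al., 2018) with the use of a small dataset to correct a pooled computation (Shamir et al., 2014; Jin et al., 2025). We also use span-constrained optimism (Bartlett and Tewari, 2009), the leave-one-state-out argument of Agarwal et al. (2020), and selection by lower confidence bounds (Zurek and Chen, 2025).

**Notation.** Let $\Lambda=\log(SAMnb)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Vector inequalities are entrywise. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides logarithmic factors, and table-sized messages are those for which $b$ is such a factor.

## 2 Problem Formulation

### 2.1 Average-reward Markov decision process

The MDP has $S\ge2$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$ and an unknown kernel $P$. Let $J^\pi(s)$ be the long-run average reward, or gain, of a deterministic policy $\pi$ from state $s$. In a weakly communicating MDP the optimal gain $J^\star$ is constant, and the optimal bias satisfies (Puterman, 1994)

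$$J^\star+h^\star(s)=\max_a\Big\{r(s,a)+\sum_{s'}P(s'|s,a)h^\star(s')\Big\}. \tag{2}$$

For $H\ge1$, let $\mathcal M_H$ be the class of these MDPs with $\max h^\star-\min h^\star\le H$.

### 2.2 Federated protocols

Each of $M$ agents receives $n$ independent samples from every $P(\cdot|s,a)$. In each of $R\ge1$ rounds, all agents simultaneously upload strings of $bSA$ bits, and the server replies with a broadcast. An upload may be any function of the agent's data, earlier broadcasts and shared randomness. Computation and broadcast length are unrestricted.

After the last broadcast, each agent outputs an estimate $\widehat J$ and a policy $\widehat\pi$. Since the server may broadcast everything it receives, a lower bound for agent 1 also applies to the server. Conversely, one more upload delivers an agent's output to the server.

## 3 Lower Bound for Arbitrary Protocols

### 3.1 Hard instance

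We outline the construction here and give it in full in Appendix A. The MDP is a tree of nested sub-MDPs. Each internal node has one *good* child, which earns slightly more per step than its siblings. Within a node, the controller picks one of many state-action pairs, and a random transition decides which children it may enter. A node is itself good when one of its pairs is slightly more likely than the others to open the way to its good child.

If the good child is ahead by $\rho$ per step, a visit can last $H/\rho$ steps while the span stays of order $H$. Transitions of probability $\rho/H$ then affect the gain. With $K$ samples, one cannot reliably detect a relative change smaller than $\sqrt{H/(\rho K)}$ in such a probability. A change of that size moves the gain by $\sqrt{\rho H/K}$. Applying this map $R$ times to $\min\{1,\sqrt{H/n}\}$ gives the second term of (1).

Agents who know the good child can pool the relevant counts in one round. We show that agents who do not know it can do little better than forward raw samples. They therefore climb one level per round.

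### 3.2 Analysis: value estimation and policy learning

**Theorem 1.** *There are absolute constants $c_1,c_2$ such that the following holds whenever $\log S\ge c_12^R\log^2(2Mnb)$. For every $R$-round protocol, there is a unichain MDP in $\mathcal M_H$ on which, with probability at least $1/3$, agent 1 has*

$$|\widehat J-J^\star|\ge\Lambda^{-c_2R}\min\{1,\mathcal E_R\}.$$

*The same statement holds for $\|J^\star-J^{\widehat\pi}\|_\infty$.*

The protocol is allowed to know $H$. Appendix A contains the proof.

## 4 A Matching Federated Protocol

### 4.1 Algorithm

For a kernel $\widehat P$, a vector $v\in\mathbb R^S$ and a real number $\lambda$, define

$$(\mathcal D^{\widehat P}_\lambda v)(s,a)=\sum_{s'}\widehat P(s'|s,a)\Big[v(s')-v(s)+\lambda\big(v(s')-v(s)\big)^2\Big].$$

For the true kernel, write this as $\mathcal Dv+\lambda\Gamma v$. Let $\mathcal B=[-H,H]^S$. We call $V\in\mathcal B$ a *$\rho$-certificate* if

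$$r+\mathcal DV\le J^\star+\rho.$$

The zero vector is a $1$-certificate, and an average of $\rho$-certificates is a $\rho$-certificate. Each round averages the agents' certificates and then improves the result.

**Parameters.** Fix a failure probability $\delta\in(0,1)$, and treat $H$ for now as a guess of the span. Set

$$\iota=C\log\frac{SAMn}{\delta},\qquad n_0=\Big\lfloor\frac n{2R+1}\Big\rfloor,\qquad N=Mn_0,\qquad \lambda_0=\sqrt{\frac{\iota}{HN}},$$

$$b_0=\min\Big\{n_0,\Big\lfloor\frac b{2\lceil\log_2S\rceil}\Big\rfloor\Big\},\qquad K_0=\max\{n_0,Mb_0\},\qquad \kappa=\frac{10^6H\iota}{K_0},$$

$$\rho_1=\min\{1,10^3\sqrt{H\iota/n_0}\},\qquad \rho_{t+1}=\max\{\sqrt{\kappa\rho_t},\,10^3\lambda_0H\}.$$

**Refinement.** The routine $\mathrm{Refine}_\sigma(\bar V,y,\rho,\widehat P)$ takes a sign $\sigma$, a vector $\bar V\in\mathcal B$, a table $y$, a number $\rho$, and the empirical kernel of $\bar n$ fresh samples per pair. With $\lambda=\sqrt{\iota/(\rho H\bar n)}$, let

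$$F(x)(s)=\max_a\Big[r+y+\mathcal D^{\widehat P}_{\sigma\lambda}(x-\bar V)+5\sigma\lambda\rho H\Big](s,a). \tag{3}$$

The routine searches over $J\in N^{-1}\mathbb Z\cap[-1,2]$.

- If $\sigma=+$, it finds the smallest $J$ for which $\{x\in\mathcal B:F(x)\le J\}$ is nonempty, and returns the least element $x$ of this set.
- If $\sigma=-$, it finds the largest $J$ for which $\{x\in\mathcal B:F(x)\ge J\}$ is nonempty, and takes the greatest element $x$. It returns $J$ and a policy attaining the maximum in (3).

Appendix B shows that these extreme elements exist. If no $J$ is feasible, the routine returns $x=0$, $J=0$ and an arbitrary policy.

**Algorithm 1.** Each agent splits its data into $2R+1$ batches of size $n_0$. If $\rho_1=1$, agent $m$ sets $V^m=0$. Otherwise it computes $V^m=\mathrm{Refine}_+(0,0,1,\widehat P)$ from one batch. Round $t=1,\dots,R$ has three steps.

1. *Upload.* Agent $m$ rounds $V^m$ to multiples of $H/N$. It sends $V^m$ and the two tables $\mathcal D^{\widehat P^m}_{\pm\lambda_0}V^m$, computed from a fresh batch and rounded likewise. If $Mb_0>n_0$, it also sends $b_0$ raw samples per pair from another fresh batch.
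2. *Aggregation.* The server averages the vectors to obtain $\bar V$. It averages the tables of each sign and adds $\pm5\lambda_0H$ to obtain $y^\pm$.
3. *Refinement.* Apply $\mathrm{Refine}_\sigma(\bar V,y^\sigma,\rho_t,\widehat P)$, with $\sigma=+$ for $t<R$ and $\sigma=-$ for $t=R$. If $Mb_0>n_0$, the server does this with the raw samples and broadcasts the result. Otherwise it broadcasts $(\bar V,y^\sigma)$, and each agent uses a fresh batch of its own. For $t<R$, the result is the next $V^m$.

Run these steps in parallel, on the same batches, for every guess $H=1,2,4,\dots$ with $\kappa\le1$. Each agent outputs the final pair $(J,\pi)$ with the largest $J$. The candidates include $J=0$ with an arbitrary policy.

### 4.2 Analysis: value estimation and policy learning

**Theorem 2.** *Let $n\ge2R+1$ and $b\ge C\log^2(SMn)$. Algorithm 1 is an $R$-round protocol. For every $H\ge1$ and every MDP in $\mathcal M_H$, with probability at least $1-\delta$ all agents' outputs satisfy*

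$$J^\star-CR\iota^2\mathcal E_R\le\widehat J\le J^{\widehat\pi}\le J^\star.$$

Appendix B contains the proof. For every fixed $R$, Theorems 1 and 2 determine the minimax error up to logarithmic factors.

### 4.3 Analysis: sample and communication complexity

In the following corollaries, messages are table-sized, and protocols must succeed with probability $0.9$ throughout $\mathcal M_H$. The upper bounds assume the conditions of Theorem 2. The proofs are in Appendix C.

**Corollary 1.** *Fix $R$ and let $N_R=H^2\varepsilon^{-2-2/(2^{R+1}-1)}$, where $\varepsilon\le1$. For every $M$, a total of $Mn=\widetilde O(N_R)$ samples per pair suffices for error $\varepsilon$. Conversely, suppose that $M=n$, that $S$ is as in Theorem 1, and that $\varepsilon<\Lambda^{-c_2R}/(2b)$. Then either task requires $Mn=\widetilde\Omega(N_R)$.*

**Corollary 2.** *For $\varepsilon\le1/3$ and every $M$, error $\varepsilon$ is attainable with $Mn=\widetilde O(H^2/\varepsilon^2)$ in $\lceil\log_2\log(1/\varepsilon)\rceil$ rounds.*

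*Conversely, fix $H$, let $\varepsilon\to0$, and take $M=\lceil1/\varepsilon\rceil$ and $\log S\ge\log^4(1/\varepsilon)$. If $b$, $\log(SA)$ and $Mn\varepsilon^2$ are at most polylogarithmic in $1/\varepsilon$, then either task requires*

$$R\ge\log_2\log(1/\varepsilon)-2\log_2\log\log(1/\varepsilon)-O(1).$$

**The hardest number of agents.** With few agents, each has enough data to build a useful model. With very many, the server can build one from a few samples per agent. Communication is most restrictive between these regimes, at $n\approx Mb$.

## 5 Conclusion

With table-sized messages, one round improves the sample guarantees of federated average-reward Q-learning. Each further round roughly halves the excess of the accuracy exponent over $2$, and no protocol does better. The factor $\Lambda^{-c_2R}$ weakens our lower bound for large $R$. In particular, this paper does not determine how many rounds are needed to replace $H^2$ by the centralized dependence $H$ for every $M$.

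## A Analysis for the lower bound (Theorem 1)

It suffices to prove the bound separately for the two terms of (1), each capped at $1$.

### A.1 The statistical term

Take states $0$ and $1$, with rewards $0$ and $1$. Every action switches the state with probability $1/(2H)$, except action 1 in state $0$, which does so with probability $(1\pm\epsilon)/(2H)$. Here $\epsilon\le1/2$. All other states pay $0$ and move to state $1$.

Both MDPs are unichain and have span at most $H$. Their optimal gains, $(1+\epsilon)/(2+\epsilon)$ and $1/2$, differ by at least $\epsilon/5$. Action 1 is optimal only in the first MDP, and a wrong choice in state $0$ loses at least $\epsilon/5$ in either.

The KL divergence between the two laws of the pooled data is $O(Mn\epsilon^2/H)$. For $\epsilon=c\min\{1,\sqrt{H/(Mn)}\}$, Pinsker's inequality shows that every test errs with probability at least $1/3$ on one of them.

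### A.2 The nested instance

If $H>K$, replace $H$ by $K$. This shrinks the class and makes the second term of (1) equal to $1$. We may therefore assume $H\le K$.

**Step 1: choosing the scales.** Let $K_1=\max\{n,H\}$ and $K_\ell=K$ for $\ell\ge2$. Define

$$\bar q_1=1/H,\qquad \bar q_{\ell+1}=\sqrt{\bar q_\ell/K_\ell}.$$

By induction, $\bar q_\ell\ge1/K_\ell\ge1/K$, so the sequence is nonincreasing. The second term of (1) equals $H\bar q_{R+2}$. Set

$$\omega=\Lambda^{-4},\qquad \zeta=\frac{c_0}{2^{8R}M},\qquad k=\lceil2\log_2(1/\zeta)\rceil+1.$$

Here $c_0$ is a small absolute constant, and $c_1$ is chosen large after $c_0$. In particular, $\Lambda/2^R$ exceeds any absolute constant we need.

For $1\le\ell\le R+1$, let $q_\ell$ be the power of two in $(\bar q_\ell/4,\bar q_\ell/2]$, and let $p_\ell=\omega\bar q_{\ell+1}$. Then

$$p_\ell/q_\ell\le4\omega,\qquad \chi_\ell:=p_\ell^2/q_\ell\le4\omega^2/K_\ell. \tag{4}$$

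Let $\mathbb F$ be the smallest field of characteristic two with at least $\max\{n^2/\zeta^2,4K\}$ elements. The set $\mathcal F$ of *labels* consists of the polynomials over $\mathbb F$ of degree below $2k$. Since $\log|\mathcal F|=O((R+\log(2Mnb))^2)$, the assumption on $S$ gives $|\mathcal F|^{R+3}\le\sqrt S$.

The *ports* of level $\ell$ are the elements of $\mathcal Y_\ell=\mathbb F\times\{1,\dots,1/q_\ell\}$. Fix a map $\varpi_\ell:\mathbb F\to\{1,\dots,1/q_\ell\}$ with fibers of equal size, and put

$$G_\ell(f)=\{(z,\varpi_\ell(f(z))):z\in\mathbb F\}.$$

This set contains a fraction $q_\ell$ of the ports. The law *tilted toward $f$* is

$$(1-p_\ell)\,\mathrm{Unif}(\mathcal Y_\ell)+p_\ell\,\mathrm{Unif}(G_\ell(f)).$$

**Step 2: defining the transitions.** Take a tree whose root is at level $R+2$ and has two children. A node at level $1\le\ell\le R+1$ has one child for each label. Every node $u$ has an entry state $e_u$. A leaf, at level $0$, has only this state, and all its actions loop.

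Let $W$ be the largest power of two not exceeding $S/(4(R+1))$. At each level $1\le\ell\le R+1$, divide $W$ *hub* states equally among the nodes. A hub together with an action is called a *row*. Each such level has at least $SA/(8(R+1))$ rows.

Each node $u$ at these levels also has its own state for every port. An *attempt* from $e_u$ has three stages.

1. A deterministic path followed by a binary decision tree lets the controller reach any hub of $u$, in exactly $\log_2W$ steps.
2. The controller picks an action, and the chosen row draws a port $y$ of $u$.
3. A binary decision tree of depth $\log_2(2|\mathcal F|)$ lets the controller return to $e_u$, or enter any child whose label $f$ satisfies $y\in G_\ell(f)$.

Surplus actions and branches repeat available choices. Every attempt has the same length $d\le2\log_2S$.

Put $\eta_\ell=\bar q_{\ell+1}/(4d)$ for $0\le\ell\le R+1$, and $\eta_{R+2}=0$. The moves above are subject to forced exits. From a state of a level-$j$ node, for each $j\le i\le R+1$, the process instead jumps with probability $\eta_i-\eta_{i+1}$ to the entry of its level-$(i+1)$ ancestor. Thus it leaves a level-$\ell$ subtree with probability $\eta_\ell$ per step. Neither the time nor the destination of this exit depends on the actions taken inside.

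The root has a single state. Action 1 enters its first child. Every other action enters its second child with probability $\eta_{R+1}$ and otherwise stays put.

The hub trees use at most $S/2$ states. The remaining parts use at most $5|\mathcal F|^{R+1}(d+2|\mathcal F|^2)\le S/2$. Pad to $S$ states with zero-reward states that lead to the root. Every policy reaches the root from every state, so the MDP is unichain and hence weakly communicating.

**Step 3: hiding the parameter.** For every node $v$ of level at least $2$, independently choose a uniform row $\theta_v$ among the rows of its children. The child owning this row is *good*, and its siblings are *bad*. At level $1$, the good child is the leaf with label $0$. The root counts as bad.

For a non-root internal node $u$, let $f_u$ be the label of its good child. A chosen row owned by $u$ is tilted toward $f_u$. All other rows draw uniform ports.

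To define the rewards, put, for $1\le\ell\le R+1$,

$$q_\ell^-=q_\ell,\qquad q_\ell^+=q_\ell+p_\ell(1-q_\ell),\qquad \mu_\ell=\eta_{\ell-1}\frac{(1-\eta_\ell)^{-d}-1}{\eta_\ell}.$$

Starting from $J_0^-=0$ and $J_0^+=1$, define

$$\epsilon_\ell=J_\ell^+-J_\ell^-,\qquad J_\ell^\pm=J_{\ell-1}^-+\epsilon_{\ell-1}\frac{q_\ell^\pm}{q_\ell^\pm+\mu_\ell}. \tag{5}$$

The intervals $[J_\ell^-,J_\ell^+]$ are nested. Good leaves pay $1$ and bad leaves pay $0$. The states of a node at level $\ell\ge1$, including the root, pay $J_{\ell-1}^-$. No reward depends on $\theta$.

**Step 4: computing the gain and the span.**

**Lemma 1.** *The bias span is at most $10d(R+2)H$, and $\epsilon_{R+1}\ge(\omega/32)^{R+1}H\bar q_{R+2}$. An estimate or a policy with error below $\epsilon_{R+1}/10$ identifies the good child of the root.*

*Proof.* Since $d\eta_\ell\le1/4$, we have $\mu_\ell\in[\bar q_\ell/4,\bar q_\ell/2]$. Also $q_\ell^\pm+\mu_\ell\in[\bar q_\ell/2,2\bar q_\ell]$ and $q_\ell^+-q_\ell^-\in[p_\ell/2,p_\ell]$. By (5), the ratio $\epsilon_\ell/\epsilon_{\ell-1}$ lies between $p_\ell/(32\bar q_\ell)$ and $2p_\ell/\bar q_\ell$. Hence

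$$(\omega/32)^\ell H\bar q_{\ell+1}\le\epsilon_\ell\le H\bar q_{\ell+1}=4dH\eta_\ell. \tag{6}$$

Consider a node $u$ of level $\ell\le R+1$. We claim that the largest expected reward collected from $e_u$ until leaving its subtree is $J_\ell^+/\eta_\ell$ if $u$ is good, and $J_\ell^-/\eta_\ell$ if it is bad. This is clear for leaves.

For $\ell\ge1$, the expected stay is $1/\eta_\ell$, and each visit to a child lasts $1/\eta_{\ell-1}$ on average. By induction, the largest reward is

$$J_{\ell-1}^-/\eta_\ell+E\,\epsilon_{\ell-1}/\eta_{\ell-1},$$

where $E\le\eta_{\ell-1}/\eta_\ell$ is the largest expected number of visits to the good child. To maximize this number, the controller enters the good child whenever possible and otherwise returns to $e_u$. The best row allows entry with probability $q_\ell^\pm$. A visit ends back at $e_u$ with probability $1-\eta_\ell/\eta_{\ell-1}$. Therefore

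$$E=(1-\eta_\ell)^d\Big[E+q_\ell^\pm\big(1-E\eta_\ell/\eta_{\ell-1}\big)\Big].$$

Solving gives $E\eta_\ell/\eta_{\ell-1}=q_\ell^\pm/(q_\ell^\pm+\mu_\ell)$, which proves the claim.

By the renewal-reward theorem at the root, $J^\star-J_{R+1}^-$ equals $\epsilon_{R+1}/(1+\eta_{R+1})\ge0.8\epsilon_{R+1}$ if the first child is good. It equals $\epsilon_{R+1}/2$ if the second is good. A policy that heads for the bad child has gain at most $J_{R+1}^-$. This proves the identification statement.

Finally, $J^\star$ lies in every interval $[J_\ell^-,J_\ell^+]$. Iterate (2) from $e_u$ until the exit from its subtree. This shows that $h^\star(e_u)$ equals $(J_\ell^\pm-J^\star)/\eta_\ell$ plus an average of $h^\star$ over entries of ancestors. By (6), the bias of every entry is within $4dH(R+2)$ of that of the root. Every other state reaches an entry within $d$ steps, which adds at most $d$. ∎

We divide all rewards by $10d(R+2)$, so that the instance belongs to $\mathcal M_H$.

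### A.3 The information carried by one row

Fix a level and drop its index. Let $U$ be the uniform law on $\mathcal Y^n$. Relative to $U$, a sample $X=(y_1,\dots,y_n)$ tilted toward $f$ has density

$$L_f(X)=\prod_{i=1}^n(1+\phi_f(y_i)),\qquad \phi_f(y)=p\big(\mathbf 1\{y\in G(f)\}/q-1\big).$$

Under $U$, the variables $\phi_f(y_i)$ are independent and centered. They have variance at most $\chi$ and magnitude at most $4\omega$. By (4), $n\chi\le4\omega^2$.

The next lemma says that, without knowledge of $f$, one unit of information about $X$ is worth about one raw sample.

**Lemma 2.** *There are probability densities $\bar L_f$ with values in $[0.99,1.01]$ such that:*

*(a) $\|\bar L_f-L_f\|_{L^1(U)}\le e^{-c\Lambda^4}$.*

*(b) If $X\sim U$ and $T$ is any finitely valued random variable, then*

$$\frac1{|\mathcal F|}\sum_f\mathbb E\big(\mathbb E[\bar L_f(X)\mid T]-1\big)^2\le2\chi\,I(X;T)+12\zeta.$$

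*Proof.* (a) The variable $\log L_f$ is a sum of independent terms bounded by $8\omega$. Its mean lies in $[-4\omega^2,0]$, and its variance is at most $16\omega^2$. By Bernstein's inequality, the event $B=\{|L_f-1|\le1/200\}$ fails with probability at most $2e^{-c/\omega}$. Define

$$\bar L_f=1+(L_f-1)\mathbf 1_B-\mathbb E_U[(L_f-1)\mathbf 1_B].$$

This is a density with the required range. Its distance from $L_f$ is at most $2\mathbb E_U[|L_f-1|\mathbf 1_{B^c}]$. Cauchy–Schwarz and $\|L_f-1\|_2^2\le e^{n\chi}-1\le1$ give (a).

(b) Write $y_i=(z_i,j_i)$, and define

$$\widetilde L_f(X)=1+\mathbf 1\{z_1,\dots,z_n\text{ are distinct}\}\sum_{1\le|I|\le k}\ \prod_{i\in I}\phi_f(y_i).$$

The omitted terms of degree above $k$ have squared $L^2$ norm at most $\sum_{j>k}1/j!\le\zeta^2$. The $z_i$ are uniform under both $U$ and the tilted law, so repetitions contribute at most $n^2/|\mathbb F|\le\zeta$ in $L^1$. Together with (a), this gives $\|\bar L_f-\widetilde L_f\|_1\le3\zeta$.

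Let $\nu$ be the conditional law of $X$ given $T$. Draw $X,X'$ independently from $\nu$, and let $O$ be the number of field elements occurring as a first coordinate in both. For uniform $f$, the values of $f$ at any $2k$ distinct points are independent and uniform.

Expand $\mathbb E_f[(\widetilde L_f(X)-1)(\widetilde L_f(X')-1)]$. The term indexed by $(I,I')$ vanishes unless the two index sets give the same set of first coordinates. In that case it is at most $\chi^{|I|}$. Since $\chi O\le1$,

$$\mathbb E_f\big(\mathbb E_\nu\widetilde L_f-1\big)^2\le\mathbb E[(1+\chi)^O-1]\le2\chi\,\mathbb EO.$$

Let $w_z$ be the probability under $\nu$ that $z$ occurs. Then $\mathbb EO=\sum_zw_z^2$ and $\sum_zw_z\le n$. Elements with $w_z\le\zeta$ contribute at most $n\zeta$. There are at most $n/\zeta$ other elements. They contribute at most $\mathbb E_\nu Q$, where $Q$ counts the samples whose first coordinate is among them. The variational formula for relative entropy gives

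$$\mathbb E_\nu Q\le\mathrm{KL}(\nu\|U)+\log\mathbb E_Ue^Q\le\mathrm{KL}(\nu\|U)+\frac{2n^2}{\zeta|\mathbb F|}.$$

It follows that $\mathbb E_f(\mathbb E_\nu\widetilde L_f-1)^2\le2\chi\,\mathrm{KL}(\nu\|U)+6\zeta$. Now average over $T$. Replacing $\widetilde L_f$ by $\bar L_f$ costs at most another $6\zeta$, because $a^2\le\tilde a^2+2|a-\tilde a|$ whenever $|a|\le1$. ∎

### A.4 Induction over the rounds

Give agent $m$ a sample $X_x^m$ of $n$ ports from every row $x$, and write $X^m$ for all its samples. These suffice to simulate its MDP data, since all other transitions are known. Replace each tilted density $L_f$ by $\bar L_f$. By Lemma 2(a), this changes the joint law by at most $SAMe^{-c\Lambda^4}\le0.01$ in total variation. Call the resulting law $\mathbb P_\theta$.

We bound the success probability averaged over $\theta$, so we may fix the protocol's randomness. Let $\Pi_i$ denote all uploads in the first $i$ rounds. We use the standard *rectangle property*: the set of inputs producing a given $\Pi_i$ is a product over agents. The factor of agent $m$ is determined by $\Pi_{i-1}$ and its own $i$-th message.

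For a node $v$ of level at least $2$, obtain $\theta^v$ by redrawing $\theta_v$ uniformly among the rows of the bad children of $v$. The pair $(\theta,\theta^v)$ is exchangeable.

If $v$ is bad, it owns no tilted row, so $f_v$ is not used by any tilt. Then $\mathbb P_\theta$ and $\mathbb P_{\theta^v}$ differ only in which of two rows is tilted. By the rectangle property and the range of $\bar L_f$,

$$\mathbb P_\theta(X^m\mid\Pi_i)\le(1.01/0.99)^2\,\mathbb P_{\theta^v}(X^m\mid\Pi_i)\le1.05\,\mathbb P_{\theta^v}(X^m\mid\Pi_i). \tag{7}$$

Write $\mathrm{TV}_i$ for the total variation distance between laws of $\Pi_i$. With $v$ uniform on level $\ell+1$, define

$$\delta_\ell=\mathbb E\big[\mathbf 1\{v\text{ is bad}\}\,\mathrm{TV}_{\ell-1}(\mathbb P_\theta,\mathbb P_{\theta^v})\big].$$

**Lemma 3.** *We have $\delta_{R+1}\le0.01$.*

*Proof.* The transcript $\Pi_0$ is empty, so $\delta_1=0$. Fix $2\le\ell\le R+1$, and put $t=\ell-1$.

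**Step 1: adding one tilted row.** For a row $x$ with bad owner $u$, let $\mathbb P_{\theta+x}$ be the law obtained by also tilting $x$ toward $f_u$. When $v$ is bad, $\mathbb P_\theta$ and $\mathbb P_{\theta^v}$ are each one added tilt away from the same law. Bad children own at least half the rows of the children of $v$. The triangle inequality and exchangeability therefore give

$$\delta_\ell\le4\,\mathbb E\big[\mathbf 1\{u\text{ is bad}\}\,\mathrm{TV}_t(\mathbb P_\theta,\mathbb P_{\theta+x})\big], \tag{8}$$

where $x$ is uniform over all rows of level $\ell$, independently of $\theta$, and $u$ is its owner.

**Step 2: stopping when the label becomes visible.** Fix $x$ and $\theta$ with $u$ bad. Fix also $\theta'=\theta^u$, and write $f=f_u(\theta)$. Let $\tau$ be the first $i<t$ at which $\mathbb P_\theta(\Pi_i)>2\mathbb P_{\theta'}(\Pi_i)$. Set $\tau=t$ if there is no such $i$. Then $\mathbb P_\theta(\tau<t)\ge2\mathbb P_{\theta'}(\tau<t)$, so

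$$\mathbb P_\theta(\tau<t)\le2\,\mathrm{TV}_{t-1}(\mathbb P_\theta,\mathbb P_{\theta'}). \tag{9}$$

Let $Y$ consist of all agents' samples at level $\ell-1$, and put

$$Z_i^m=\mathbb E_\theta[\bar L_f(X_x^m)\mid Y,\Pi_i].$$

The agents' data are independent given $(Y,\Pi_i)$. Hence the likelihood ratio of $(Y,\Pi_\tau)$ under $\mathbb P_{\theta+x}$ relative to $\mathbb P_\theta$ is $\prod_mZ_\tau^m$. Each factor has mean $1$ by optional stopping.

Let $\mathcal K=\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta+x})$, computed for $(Y,\Pi_\tau)$. Since $z-1-\log z\le(z-1)^2$ on $[0.99,1.01]$,

$$\mathcal K\le\sum_m\sum_{i=1}^t\mathbb E_\theta\big[\mathbf 1\{\tau\ge i\}(Z_i^m-1)^2\big]. \tag{10}$$

Splitting events according to whether $\tau=t$ and applying Pinsker's inequality gives

$$\mathrm{TV}_t(\mathbb P_\theta,\mathbb P_{\theta+x})\le\mathbb P_\theta(\tau<t)+\sqrt{\mathcal K/2}. \tag{11}$$

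**Step 3: making the label independent.** By the rectangle property, each integrand in (10) is a function of $(\Pi_{i-1},X^m)$. On $\{\tau\ge i\}$, we have $\mathbb P_\theta(\Pi_{i-1})\le2\mathbb P_{\theta'}(\Pi_{i-1})$. Together with (7), this bounds the corresponding term by

$$2.1\,\mathbb E_{\theta'}(Z_i^m-1)^2.$$

The laws $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ differ only at level $\ell-1$, so they agree given $Y$. Thus

$$Z_i^m=\mathbb E_{\theta'}[\bar L_f(X_x^m)\mid Y,\Pi_i].$$

The bound now depends on $\theta$ only through $f$. Given $\theta'$, this label is uniform on all labels but one. Also, row $x$ is uniform under $\mathbb P_{\theta'}$. By Lemma 2(b), the average of the bound over $f$ is at most

$$4.2\big(2\chi_\ell\,I_{\theta'}(X_x^m;Y,\Pi_i)+12\zeta\big).$$

**Step 4: using the message budget.** For every $x$, the parameter $\theta'$ has the prior law. For any fixed parameter, the samples $X_x^m$ at level $\ell$ are independent of each other and of $Y$. Their mutual informations with $(Y,\Pi_i)$ therefore sum to at most the entropy of $\Pi_i$:

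$$\sum_{m,x}I(X_x^m;Y,\Pi_i)\le RMbSA.$$

There are at least $SA/(8(R+1))$ rows at this level, and $\chi_\ell Mb\le4\omega^2$ by (4). Consequently,

$$\mathbb E[\mathbf 1\{u\text{ is bad}\}\,\mathcal K]\le C(R^3\omega^2+RM\zeta).$$

Combining (8), (9), (11) and Jensen's inequality yields

$$\delta_\ell\le8\delta_{\ell-1}+C\sqrt{R^3\omega^2+RM\zeta}.$$

Since $8^R\le\Lambda^3$, iterating gives $\delta_{R+1}\le C(R^{3/2}/\Lambda+\sqrt{c_0})\le0.01$. ∎

**Completing the proof.** Let $v$ be the root. Its good child differs between $\theta$ and $\theta^v$. By Lemma 3 and (7), the corresponding laws of $(\Pi_R,X^1)$ are at expected total variation distance at most $0.06$. Agent 1 therefore identifies the good child with probability at most $0.53$. Under the original densities, this probability is at most $0.54$.

By Lemma 1, there is an instance on which, with probability at least $1/3$, the error is at least

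$$\frac{(\omega/32)^{R+1}}{100d(R+2)}\,H\bar q_{R+2}\ge\Lambda^{-CR}H\bar q_{R+2}.$$

This is the required bound for the second term of (1). ∎

## B Analysis for the protocol (Theorem 2)

Fix a guess $H$ with $\kappa\le1$. Since $n_0\le K_0\le N$, induction gives $\kappa\le\rho_t\le1$. Hence $\lambda H\le10^{-3}$ in every call of Refine, and $\lambda_0H\le10^{-3}$.

**Step 1: controlling the aggregated tables.** Let $\xi_1,\dots,\xi_j$ be independent with $|\xi_i|\le4H$, and let $0<\lambda\le1/(8H)$. Then $|\xi_i\pm\lambda\xi_i^2|\le1.5|\xi_i|$. Bernstein's inequality and the arithmetic-geometric mean inequality give, with probability at least $1-2e^{-\iota}$,

$$\Big|\frac1j\sum_i\big[\xi_i\pm\lambda\xi_i^2-\mathbb E(\xi_i\pm\lambda\xi_i^2)\big]\Big|\le\frac\lambda j\sum_i\mathbb E\xi_i^2+\frac{3\iota}{\lambda j}. \tag{12}$$

Across all agents, rounds and guesses, we use (12) a number of times polynomial in $SAMn$. Each use is conditional on earlier batches. By the choice of $\iota$, all these events hold together with probability at least $1-\delta$.

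Apply (12) with $\lambda_0$ to the $N$ samples behind each aggregated entry. Note that $\iota/(\lambda_0N)=\lambda_0H$, and that rounding costs at most $H/N\le\lambda_0H$. With $\bar\Gamma=M^{-1}\sum_m\Gamma V^m$, we obtain

$$0\le\sigma(y^\sigma-\mathcal D\bar V)\le2\lambda_0\bar\Gamma+10\lambda_0H. \tag{13}$$

This also holds for the initial call, where the input vectors and $y$ are zero.

**Step 2: concentration at the returned vector.** Consider $\sigma=+$. The case $\sigma=-$ is the same with all orders reversed.

The value $F(x)(s)$ depends only on the increments $x(s')-x(s)$. It is nondecreasing in them, because $z\mapsto z\pm\lambda z^2$ is increasing on $[-4H,4H]$. Each constraint $F(x)(s)\le J$ is therefore preserved by pointwise minima and by adding a constant to $x$. By compactness, a nonempty feasible set has a least element.

Fix $J$ and $s$. Whenever one exists, let $x^z$ be the least vector in $\mathcal B$ that equals $z$ at $s$ and satisfies the constraints at all other states. This family does not depend on the samples from state $s$.

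Suppose that $x^z$ and $x^{z'}$ exist, with $z<z'$. Then $\min(x^z,x^{z'})$ is feasible for $z$, and $\min(x^z+z'-z,x^{z'})$ is feasible for $z'$. Hence

$$x^z\le x^{z'}\le x^z+z'-z.$$

The family thus has an $(H/\bar n)$-net of at most $2\bar n+1$ vectors in the sup norm.

The least solution $x$ of all the constraints belongs to this family. Indeed, $x^{x(s)}\le x$, with equality at $s$. So $x^{x(s)}$ also satisfies the constraint at $s$, and minimality forces $x^{x(s)}=x$.

Apply (12) for every $J$, $s$, $a$ and net point. Passing from a net point to $x$ costs at most $5H/\bar n\le\iota/(\lambda\bar n)=\lambda\rho H$. Together with (13), this shows that the bracket in (3) has the form

$$r+\mathcal Dx+\sigma e,\qquad 0\le e\le2\lambda\Gamma(x-\bar V)+2\lambda_0\bar\Gamma+10H(\lambda\rho+\lambda_0). \tag{14}$$

The same representation holds for any single vector of $\mathcal B$ fixed before $\widehat P$ is drawn.

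Suppose a feasible $J$ is found. For $\sigma=+$, (14) gives $r+\mathcal Dx\le J$. For $\sigma=-$, it gives $(r+\mathcal Dx)(s,\pi(s))\ge J$ at every state. Telescoping along a trajectory then shows that $J^\pi\ge J$. This last conclusion holds for every guess of $H$, and trivially for the default output.

**Step 3: exhibiting a feasible vector.** Now suppose that the guess is at least the span, and that each input $V^m$ is a $\rho$-certificate. Shift $h^\star$ so that $\|h^\star\|_\infty\le H/2$. Put

$$g=J^\star-r-\mathcal Dh^\star,\qquad \Delta=\bar V-h^\star.$$

By (2), $g\ge0$, and $g$ vanishes at some action in each state. The certificate property gives $\mathcal D\Delta\le g+\rho$ and $\mathcal DV^m\le2$.

Let $\psi(z)=z-z^2/(4H)$. On $[-2H,2H]$, we have $0\le\psi'\le2$ and $|\psi|\le3H$. For any vector $v$,

$$\mathcal D\psi(v)(s,a)=\psi'(v(s))\,\mathcal Dv(s,a)-\frac{\Gamma v(s,a)}{4H}.$$

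The vectors $w=\psi(\Delta)$ and $w_0=M^{-1}\sum_m\psi(V^m)$ therefore satisfy

$$\mathcal Dw\le2(g+\rho)-\frac{\Gamma\Delta}{4H},\qquad \mathcal Dw_0\le4-\frac{\bar\Gamma}{4H}. \tag{15}$$

They also satisfy $\Gamma w\le4\Gamma\Delta$ and $\Gamma w_0\le4\bar\Gamma$.

Set $\alpha=48\lambda H$, $\alpha_0=16\lambda_0H$ and

$$x^\circ=h^\star+\sigma(\alpha w+\alpha_0w_0).$$

This vector lies in $\mathcal B$ and is independent of $\widehat P$. Moreover, $\Gamma(x^\circ-\bar V)\le6\Gamma\Delta+12\alpha_0^2\bar\Gamma$. By (14) and (15), the bracket in (3) at $x^\circ$ equals $J^\star-g+\sigma e^\circ$, where

$$\begin{aligned}e^\circ\le{}&2\alpha(g+\rho)+4\alpha_0+10H(\lambda\rho+\lambda_0)\\&+\Big(12\lambda-\frac\alpha{4H}\Big)\Gamma\Delta+\Big(2\lambda_0+24\lambda\alpha_0^2-\frac{\alpha_0}{4H}\Big)\bar\Gamma.\end{aligned}$$

The coefficient of $\Gamma\Delta$ is zero, and that of $\bar\Gamma$ is negative. Thus

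$$e^\circ\le g+106H(\lambda\rho+\lambda_0)\le g+0.22\rho',\qquad \rho':=10^3H\max\{\lambda\rho,\lambda_0\}.$$

For $\sigma=+$, it follows that $F(x^\circ)\le J^\star+0.22\rho'$. For $\sigma=-$, choosing an action with $g=0$ gives $F(x^\circ)\ge J^\star-0.22\rho'$.

We have $\rho'\le1$ and $1/N\le H/N\le10^{-3}\rho'$. The routine therefore finds a feasible $J$ with $\sigma(J-J^\star)\le\rho'/4$. By Step 2, a call with $\sigma=+$ returns a vector that remains a $\rho'$-certificate after rounding. A call with $\sigma=-$ returns $(J,\pi)$ with $J^\star-\rho'\le J\le J^\pi$.

**Step 4: solving the recursion.** The initialization produces $\rho_1$-certificates, and in round $t$ we have $\rho'=\rho_{t+1}$. The final error is therefore at most

$$\rho_{R+1}\le\max\big\{\kappa^{1-2^{-R}}\rho_1^{2^{-R}},\ 10^3\sqrt{H\iota/N}\big\}. \tag{16}$$

To see the inequality, note that $\sqrt{\kappa\rho_t}\le\rho_t$. Once the recursion reaches its second term, it stays there.

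If $b_0=n_0$, then $K_0=N$, and the second term of (16) dominates. Otherwise $K_0\ge cK/(R+\log S)$. Since $n_0\ge n/(4R+2)$, the right side of (16) is at most $CR\iota^2\mathcal E_R$ in both cases.

Apply this to the smallest dyadic guess that is at least the true span bound. If that guess has $\kappa>1$, the same estimates give $CR\iota^2\mathcal E_R\ge1$, and the default output suffices. Every candidate satisfies $J\le J^\pi$, so choosing the largest $J$ preserves the guarantee.

It remains to count bits. There are $O(\log(2N))$ guesses, and each requires $O(SA)$ numbers of $O(\log(2N))$ bits per upload. The raw samples take at most $bSA/2$ bits. The assumption on $b$ covers both. ∎

## C Proofs of the corollaries

**Upper bounds.** Let $n_*=\sqrt{N_R}$, so that $(H/n_*)^{1-2^{-R-1}}=\varepsilon$. If $Mn\ge n_*^2$, then $K\ge n_*$ and $Kn\ge n_*^2$. The second term of (1) is thus at most

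$$\Big(\frac HK\Big)^{1-3\cdot2^{-R-1}}\Big(\frac{H^2}{Kn}\Big)^{2^{-R-1}}\le\varepsilon.$$

The first term is also at most $\varepsilon$. Apply Theorem 2 with $\varepsilon$ reduced by the factor $2CR\iota^2$. For Corollary 2, note that $N_R=O(H^2/\varepsilon^2)$ once $2^R\ge\log(1/\varepsilon)$.

**Lower bound in Corollary 1.** When $M=n$, we have $K\le2bn$. Theorem 1 gives

$$\varepsilon\ge\frac{\Lambda^{-c_2R}}{2b}\min\{1,H/n\}^{1-2^{-R-1}}.$$

The assumption on $\varepsilon$ forces $n>H$. Solving for $n$ yields $n=\widetilde\Omega(n_*)$, and hence $Mn=\widetilde\Omega(N_R)$.

**Lower bound in Corollary 2.** We may assume $2^R\le\log(1/\varepsilon)$, since otherwise there is nothing to prove. Theorem 1 then applies for small $\varepsilon$. Both $n$ and $K$ are at most $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$, so

$$\varepsilon\ge\varepsilon^{1-2^{-R-1}}\big(\log(1/\varepsilon)\big)^{-O(R)}.$$

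Taking logarithms gives $2^{-R}\log(1/\varepsilon)=O\big((\log\log(1/\varepsilon))^2\big)$, which is the stated bound on $R$. ∎
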